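\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{secexa}[secthm]{Example}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\bR}{{\bf R}}
\newcommand{\bC}{{\bf C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\T}{{\rm T}}
\newcommand{\tr}{\operatorname{tr}}
\def\red{\hfill $\lhd$}

\begin{document}
\title{A Logarithmic Riccati Equation and Exact Convex Conditions for $k$-Contraction without Compound Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give necessary and sufficient convex conditions for $k$-contraction that contain no compound matrices. They hold for every $n$-dimensional nonlinear system whose Jacobian is bounded on a forward invariant set, and they cover noninteger orders, hence the Lyapunov dimension. The tool is the differential Riccati equation (DRE) of contraction analysis with its weight replaced by $-\eta X\log X$. The associated inequality is convex in $X^{-1}$. As $\eta\to0$, it yields the worst-case value of every convex, symmetric, nondecreasing function of the Lyapunov exponents. For $k$-contraction, it leads to an exact hierarchy of state-dependent linear matrix inequalities of size at most $2n$. For time-invariant systems on compact sets, their solutions can be taken polynomial. The degree is independent of $n$ for polynomial systems with uniformly bounded data and uniform volume decay per state variable. On compact sets, we also obtain an exact convex design of feedback for the variational system, and an eigenvector test for its feasibility. For $k=1$, this test characterizes when the DRE with a positive definite weight has a continuous positive definite solution.
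\end{abstract}
\begin{IEEEkeywords}
Nonlinear systems, differential Riccati equations, $k$-contraction, Lyapunov dimension, linear matrix inequalities.
\end{IEEEkeywords}

\section{Introduction}
In this paper, we show that contraction of $k$-dimensional volumes is characterized by convex conditions on a single $n\times n$ matrix function. For $k=1$, this is ordinary contraction. There, the search for a metric is convex, and it remains convex when a differential feedback is designed at the same time \cite{MS}. The case $k>1$, called $k$-contraction \cite{Mul,WKM}, covers systems with several equilibria or complicated attractors. For instance, bounded trajectories of time-invariant $2$-contracting systems converge to equilibria \cite{LM}, and contraction of a real order $d$ bounds the Hausdorff dimension of compact invariant sets by $d$ \cite{DO}.

For $k=1$, the basic design equation is the differential Riccati equation (DRE). Kawano and Ohtsuka \cite{KO} expressed its solutions through nonlinear eigenvectors of a differential Hamiltonian matrix. They studied symmetry, regularity, and definiteness under the assumption that these eigenvectors span the whole space, which they call simplicity. They left open how to relax this assumption and how to find the eigenvectors. Higher-order contraction makes both questions more pressing, since it depends on $k$ growth rates at once.

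Known tests for $k$-contraction are of three kinds. Tests of the first kind lift the variational system to its $k$th compound, whose dimension is $\binom nk$ \cite{Mul,WKM,PG}. They can be made convex, but they are exponentially large when $k$ is a fixed fraction of $n$. Tests of the second kind can be evaluated without compounds, but for nonlinear systems they are sufficient conditions \cite{Dalin,Cecilia,OOM}. Tests of the third kind bound the sum of the $k$ largest roots of a matrix pencil formed from an $n\times n$ metric. Such tests are exact \cite{Bochi,KMP,MP}, and geodesic convexity has been used to optimize them \cite{KHG}. However, they are not convex in the metric or in its inverse (Example~\ref{nc:ex}). To our knowledge, no earlier test is exact, convex in the ordinary sense, and free of lifting.

Our main result is a test with all three properties. First, we replace the weight of the DRE by $-\eta X\log X$ and show that the resulting equation is uniquely solvable. Next, we show that the ordinary eigenvalues of $(\eta/2)\log X$ bound all volume growth rates simultaneously, with an error that vanishes as $\eta\to0$. No simplicity is needed. If the Jacobian is simple, these eigenvalues approximate averages of its nonlinear eigenvalues, provided its eigenvector matrix and the inverse are bounded. Then, we convert the test into linear matrix inequalities (LMIs) of size at most $2n$, with an explicit error bound. Finally, for time-invariant systems on compact sets, we study polynomial solutions, feedback design, and solvability of the original DRE. Our solutions are continuous and differentiable along trajectories, whereas those in \cite{KO} are meromorphic.

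Several ingredients have predecessors. A metric that is nearly optimal for all $k$ at once was constructed by geodesic averaging in \cite{Bochi}, see also \cite{KMP}. The logarithmic term is a continuous-time form of such averaging, and it is related to the discounting of nonexpansive maps in \cite{GV}. What is new is that this metric is the optimal solution of an ordinary convex program. Our comparison principle is a contraction estimate for an order-preserving flow, in the spirit of \cite{GQ}. Passing to compounds to prove a majorization is a standard device \cite{AH}, and repeated square roots were used for semidefinite approximation of the logarithm in \cite{FSP}. A quadratic Riccati equation is used in \cite{Scal} to compute the sum of the positive Lyapunov exponents of one trajectory.

{\bf Notations:} For symmetric matrices, $\ge$ is the semidefinite order, $\lambda(S)$ is the vector of eigenvalues in decreasing order, and $S^+$ is the positive part. The singular values of $M$ are $\sigma_1\ge\dots\ge\sigma_n$, and $\|M\|=\sigma_1$. For $0<d\le n$ and $j=\lceil d\rceil-1$, let
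\[
\omega_d(M):=\sigma_1\cdots\sigma_j\,\sigma_{j+1}^{\,d-j}.
\]
This function is submultiplicative. We write $y\prec_w z$ if, for every $k$, the sum of the $k$ largest entries of $y$ is at most that of $z$.

We use the following standard facts \cite{Bhatia}. On positive definite matrices, $\log W$ and $W^\theta$ $(0\le\theta\le1)$ are operator monotone, and $W\log W$ and $-\log W$ are operator convex. We call $F:\bR^n\to\bR$ a \emph{spectral cost} if it is convex, invariant under permutations, and nondecreasing in each variable. Then $y\prec_w z$ implies $F(y)\le F(z)$, and $F(S):=F(\lambda(S))$ is convex and monotone in $S$. The multiplicative and additive compounds, which appear only in a proof, are denoted by $M^{(k)}$ and $M^{[k]}$. The first is multiplicative in $M$, the second is linear, $\|M^{(k)}\|=\omega_k(M)$, and $(e^M)^{(k)}=\exp M^{[k]}$.

\section{Logarithmic Riccati Approach}
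\subsection{Logarithmic Riccati Equation}
Consider $\dot x=f(x,t)$ with $f$ of class $C^1$. Let $\Omega\subset\bR^n\times\bR$ be forward invariant. That is, the trajectory $p_\tau=(x(t+\tau),t+\tau)$ from any $p=(x,t)\in\Omega$ exists and stays in $\Omega$ for all $\tau\ge0$. Throughout, we assume that $A:=\partial f/\partial x$ satisfies $\|A\|\le a$ on $\Omega$ for some $a>0$. Let $\Phi(\tau,p)$ be the transition matrix of $d\xi/d\tau=A(p_\tau)\xi$. The finite-time Lyapunov exponents are
\[
\chi(\tau,p):=\tau^{-1}\bigl(\log\sigma_i(\Phi(\tau,p))\bigr)_{i=1}^n\in[-a,a]^n .
\]

\begin{secdefn}
For a spectral cost $F$, let
\[
\Lambda_F:=\limsup_{\tau\to\infty}\,\sup_{p\in\Omega}F(\chi(\tau,p)).
\]
For $0<d\le n$, we write $\Lambda_d$ when $F$ is
\begin{equation}
F_d(y):=\min_{\theta\in\bR}\Bigl\{d\theta+\sum_{i}(y_i-\theta)^+\Bigr\}.\label{Fd}
\end{equation}
The system is said to be \emph{$d$-contracting} on $\Omega$ if $\Lambda_d<0$.
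\end{secdefn}

The minimum in (\ref{Fd}) is attained at the $\lceil d\rceil$th largest entry of $y$, and $\tau F_d(\chi)=\log\omega_d(\Phi)$. Thus, $d$-contraction means that
\begin{equation}
\omega_d(\Phi(\tau,p))\le Ce^{\gamma_0\tau},\quad \tau\ge0,\ p\in\Omega,\label{decay}
\end{equation}
for some $C\ge1$ and $\gamma_0<0$. For $d=k$, this is uniform exponential decay of $k$-volumes. The infimum of the orders $d$ with $\Lambda_d<0$ is the Lyapunov dimension.

As in \cite{KO}, $\delta_f$ denotes the derivative along trajectories. A \emph{metric} is a continuous, symmetric, positive definite matrix function $X$ on $\Omega$ such that $X$ and $X^{-1}$ are bounded and $\delta_f(X)$ exists and is continuous.

\begin{secexa}\label{nc:ex}
The pencil test requires that the $k$ largest roots $\mu$ of
\[
\det(\delta_f(X)+XA+A^\T X-2\mu X)=0
\]
have a negative sum. Let $n=k=2$ and $\tr A\le-1$. The sum equals $\tr A+\frac12\delta_f(\log\det X)$. Hence, both $I$ and ${\rm diag}\{e^u,e^{-u}\}$ pass the test, for any function $u$. For their arithmetic and harmonic means, $\log\det X=\pm\log((1+\cosh u)/2)$. Each mean therefore fails the test for a suitable $u$.\red
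\end{secexa}

Let $R\ge0$ be a bounded continuous matrix function on $\Omega$. The DRE of \cite{KO} is
\begin{equation}
\delta_f(X)+XA+A^\T X-XRX=-Q.\label{dre}
\end{equation}
For a constant $\eta>0$, we study instead the \emph{logarithmic Riccati equation}
\begin{equation}
\delta_f(X)+XA+A^\T X-XRX=\eta X\log X.\label{lre}
\end{equation}
In terms of $W=X^{-1}$, it reads $\delta_f(W)=\cG(W)$, where
\[
\cG(W):=AW+WA^\T-R+\eta W\log W .
\]

\begin{secexa}
If $R=0$ and $A$ is constant and normal, then $X=\exp((A+A^\T)/\eta)$ solves (\ref{lre}). The eigenvalues of $(\eta/2)\log X$ are the real parts of those of $A$.\red
\end{secexa}

\subsection{Comparison Principle and Volume Estimates}
The arguments in this subsection do not use that $A$ is a Jacobian. They also apply along a single trajectory with bounded piecewise continuous coefficients and piecewise $C^1$ solutions. A dot denotes $d/d\tau$.

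\begin{secprop}\label{comp:p}
Along a trajectory, let $W_1,W_2>0$ satisfy $\dot W_1\ge\cG(W_1)$ and $\dot W_2\le\cG(W_2)$ on $[0,T]$. Let $r(\tau)$ be the least number $r\ge1$ such that $W_1(\tau)\le rW_2(\tau)$. Then,
\[
\log r(\tau)\le e^{-\eta(T-\tau)}\log r(T),\quad 0\le\tau\le T.
\]
\end{secprop}
\begin{IEEEproof}
The function $r$ is Lipschitz. It suffices to show $\dot r\ge\eta r\log r$ at each interior time where $r$, $W_1$, and $W_2$ are differentiable. If $r=1$, then $r$ is at a minimum and $\dot r=0$.

If $r>1$, fix $\xi\ne0$ in the kernel of $rW_2-W_1$ at that time. The nonnegative function $\xi^\T(rW_2-W_1)\xi$ is then at a minimum, so
\begin{align*}
\dot r\,\xi^\T W_2\xi&=\xi^\T(\dot W_1-r\dot W_2)\xi\\
&\ge\xi^\T(\cG(W_1)-r\cG(W_2))\xi\\
&=(r-1)\xi^\T R\xi+\eta r(\log r)\,\xi^\T W_2\xi-\eta h'(1),
\end{align*}
where $h(\theta):=\xi^\T((rW_2)^\theta-W_1^\theta)\xi$. The terms containing $A$ cancel because $W_1\xi=rW_2\xi$. Operator monotonicity gives $h\ge0$ on $[0,1]$, and $h(1)=0$. Hence $h'(1)\le0$, and the claim follows.
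\end{IEEEproof}

\begin{secprop}\label{ex:p}
Exactly one metric $X_\eta$ solves (\ref{lre}). Its inverse $W_\eta$ satisfies $w_-I\le W_\eta\le w_+I$, where
\[
w_-:=e^{-2a/\eta},\quad w_+:=e^{(2a+\sup\|R\|)/\eta}.
\]
Every metric $W$ with $\delta_f(W)\ge\cG(W)$ satisfies $W\le W_\eta$.
\end{secprop}
\begin{IEEEproof}
Along the trajectory from $p$, solve $\dot W=\cG(W)$ backward from $W(T)=I$. Since $\cG(w_-I)\le0\le\cG(w_+I)$, Proposition~\ref{comp:p} keeps the solution between $w_-I$ and $w_+I$ as long as it exists. It therefore exists on $[0,T]$. Its value $W_{\eta,T}(p)$ at $\tau=0$ is continuous in $p$, and its value at time $\tau$ is $W_{\eta,T-\tau}(p_\tau)$.

For $T'\ge T$, Proposition~\ref{comp:p} bounds each of $W_{\eta,T}$ and $W_{\eta,T'}$ by $(w_+/w_-)^{\exp(-\eta T)}$ times the other. Hence $W_{\eta,T}$ converges uniformly as $T\to\infty$. The limit $W_\eta$ is continuous and satisfies the integrated equation along every trajectory, so $\delta_f(W_\eta)=\cG(W_\eta)$.

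For any two metrics, the function $r$ in Proposition~\ref{comp:p} is bounded. Letting $T\to\infty$ there proves the last claim, which implies uniqueness.
\end{IEEEproof}

The next estimate is the classical bound on volume growth.

\begin{secprop}\label{vol:p}
Let $X$ be a metric, and let $L$ be bounded, continuous, and symmetric. If
\begin{equation}
\delta_f(X)+XA+A^\T X\le2X^{1/2}LX^{1/2},\label{XL}
\end{equation}
then $\Lambda_F\le\sup_\Omega F(L)$ for every spectral cost $F$.
\end{secprop}
\begin{IEEEproof}
Let $\Xi=\Phi(\tau,p)\Xi_0$, where $\Xi_0$ has $k$ orthonormal columns. The matrix $P=X^{1/2}\Xi(\Xi^\T X\Xi)^{-1}\Xi^\T X^{1/2}$ is an orthogonal projector of rank $k$. From (\ref{XL}),
\[
\frac12\frac{d}{d\tau}\log\det(\Xi^\T X\Xi)\le\tr(PL)\le\sum_{i\le k}\lambda_i(L).
\]
Integrate and maximize over $\Xi_0$. With $\kappa=\sup\|X\|\sup\|X^{-1}\|$, we obtain
\[
\chi(\tau,p)\prec_w\frac1\tau\int_0^\tau\lambda(L(p_u))\,du+\frac{\log\kappa}{2\tau}(1,\dots,1).
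\]
Since $F$ is convex and Lipschitz on bounded sets, $F(\chi(\tau,p))\le\sup F(L)+O(1/\tau)$ uniformly in $p$.
\end{IEEEproof}

The key step is the following estimate in the opposite direction. It rests on the fact that (\ref{lre}) with $R=0$ is preserved by taking compounds.

\begin{secprop}\label{abel:p}
Let $R=0$ and $L_\eta:=(\eta/2)\log X_\eta$. For every $p\in\Omega$ and nonzero $\xi\in\bC^n$,
\begin{equation}
\log(\xi^*X_\eta(p)\xi)\le\int_0^\infty\eta e^{-\eta\tau}\log|\Phi(\tau,p)\xi|^2d\tau.\label{vec}
\end{equation}
The same holds with $(X_\eta,\Phi)$ replaced by $(W_\eta,\Phi^{-\T})$. Moreover,
\begin{equation}
\lambda(L_\eta(p))\prec_w\int_0^\infty\eta^2\tau e^{-\eta\tau}\chi(\tau,p)\,d\tau.\label{maj}
\end{equation}
\end{secprop}
\begin{IEEEproof}
Write $X=X_\eta(p_\tau)$, $\zeta=\Phi(\tau,p)\xi$, and $v=\log(\zeta^*X\zeta)$. Apply Jensen's inequality to $y\log y$ and the spectral measure of $X$ at $\zeta/|\zeta|$. This gives
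\[
\dot v=\eta\,\frac{\zeta^*(X\log X)\zeta}{\zeta^*X\zeta}\ge\eta\,(v-\log|\zeta|^2).
\]
Multiply by $e^{-\eta\tau}$ and integrate over $[0,\infty)$. Since $|v|$ grows at most linearly, we obtain (\ref{vec}). The matrix $W_\eta$ solves (\ref{lre}) with $A$ replaced by $-A^\T$, whose transition matrix is $\Phi^{-\T}$. This proves the second claim.

Next, (\ref{lre}) can be written as $\dot X=XG+G^\T X$ with $G=L_\eta-A$. Thus $X(\tau+h)=e^{hG^\T}X(\tau)e^{hG}+o(h)$. Taking compounds gives
\[
\frac{d}{d\tau}X^{(k)}=X^{(k)}G^{[k]}+(G^{[k]})^\T X^{(k)}.
\]
Since $L_\eta^{[k]}=(\eta/2)\log X^{(k)}$, the matrix $X^{(k)}$ solves (\ref{lre}) with $A$ replaced by $A^{[k]}$. The corresponding transition matrix is $\Phi^{(k)}$. Apply (\ref{vec}) to this equation, with $\xi$ a leading unit eigenvector of $X_\eta^{(k)}(p)$, and multiply by $\eta/2$. Then,
\[
\sum_{i\le k}\lambda_i(L_\eta(p))\le\int_0^\infty\eta^2e^{-\eta\tau}\log\omega_k(\Phi(\tau,p))\,d\tau
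\]
for every $k$, which is (\ref{maj}).
\end{IEEEproof}

\subsection{Main Theorem}
For fixed $\eta$, we consider the following conditions on a metric $W$ and a constant $\gamma$, imposed at every point of $\Omega$:
\begin{equation}
\begin{gathered}
\delta_f(W)\ge AW+WA^\T-R+\eta W\log W,\\
F\bigl(-\tfrac\eta2\log W\bigr)\le\gamma.
\end{gathered}\label{cvx}
\end{equation}

We also consider a semidefinite version for $F=F_d$. Fix an integer $m\ge0$, and put $\alpha:=2^{m/2}a$. The unknowns are a metric $W$, symmetric $n\times n$ matrix functions $Y_j$, $Z_j$ $(j=1,\dots,m)$, and $U$, a scalar function $\theta$, and a constant $\gamma$. With $Y_0:=I$ and $Z_0:=W$, the LMIs are
\begin{subequations}\label{lmi}
\begin{gather}
\delta_f(W)\ge AW+WA^\T-R+2\alpha(W-Y_m),\label{lmi1}\\
\begin{bmatrix}W&Y_j\\Y_j&Y_{j-1}\end{bmatrix}\ge0,\quad
\begin{bmatrix}I&Z_j\\Z_j&Z_{j-1}\end{bmatrix}\ge0,\label{lmi2}\\
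\begin{bmatrix}U+\theta I&I\\I&Z_m\end{bmatrix}\ge0,\quad U\ge0,\label{lmi3}\\
\alpha(d\theta+\tr U-d)\le\gamma.\label{lmi4}
\end{gather}
\end{subequations}
For $m=0$, (\ref{lmi1}) is an ordinary differential Riccati inequality for $W^{-1}$.

\begin{secthm}\label{main:t}
Let $\|A\|\le a$ on the forward invariant set $\Omega$, let $R=0$, and let $F$ be a spectral cost. Define $\gamma_F(\eta):=\sup_\Omega F(L_\eta)$, written $\gamma_d(\eta)$ when $F=F_d$.
\begin{enumerate}
\item Conditions (\ref{cvx}) are convex in $(W,\gamma)$. The least feasible $\gamma$ is $\gamma_F(\eta)$. It is attained at $W_\eta$, which does not depend on $F$.
\item For every $\eta>0$, $\gamma_F(\eta)\ge\Lambda_F$. Moreover,
\[
\lim_{\eta\to0}\gamma_F(\eta)=\Lambda_F .
\]
\item If (\ref{decay}) holds for some $C\ge1$ and $\gamma_0\in\bR$, then
\[
\gamma_d(\eta)\le\gamma_0+\eta\log C.
\]
\item Every solution of (\ref{lmi}) has $\gamma\ge\Lambda_d$. There is a solution with $\gamma$ equal to
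\[
\hat\gamma_m:=\gamma_d(2^{1-m/2}a)+2^{-m/2}ad,
\]
and $\hat\gamma_m\to\Lambda_d$ as $m\to\infty$.
\end{enumerate}
In particular, the system is $d$-contracting if and only if (\ref{cvx}) with $F=F_d$ has a solution with $\gamma<0$ for some $\eta$, and also if and only if (\ref{lmi}) has a solution with $\gamma<0$ for some $m$.
\end{secthm}
\begin{IEEEproof}
We prove 1). The first constraint is convex because $W\log W$ is operator convex. The second is convex because $-\log W$ is operator convex and $F$ is convex and monotone. By Proposition~\ref{ex:p}, every feasible $W$ satisfies $W\le W_\eta$. Hence $-(\eta/2)\log W\ge L_\eta$, with equality for $W=W_\eta$.

We prove 2) and 3). The pair $(X_\eta,L_\eta)$ satisfies (\ref{XL}) with equality, so $\Lambda_F\le\gamma_F(\eta)$. The weight $\eta^2\tau e^{-\eta\tau}$ is a probability density on $(0,\infty)$. From (\ref{maj}) and Jensen's inequality,
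\[
\gamma_F(\eta)\le\int_0^\infty\eta^2\tau e^{-\eta\tau}\sup_{p\in\Omega}F(\chi(\tau,p))\,d\tau .
\]
The supremum is a bounded function of $\tau$, and the weight of each bounded interval tends to zero with $\eta$. Thus $\limsup_{\eta\to0}\gamma_F(\eta)\le\Lambda_F$. Substituting $F_d(\chi)\le\gamma_0+\tau^{-1}\log C$ into the integral gives 3).

We prove 4). Put $s=2^{-m}$, and consider a solution of (\ref{lmi}). We claim that
\begin{equation}
Y_j\le W^{1-2^{-j}},\quad Z_j\le W^{2^{-j}},\quad 0\le j\le m.\label{chain}
\end{equation}
This is clear for $j=0$. If it holds for $j-1$, Schur complements in (\ref{lmi2}) give
\[
(W^{-1/2}Y_jW^{-1/2})^2\le W^{-2^{1-j}},\quad Z_j^2\le W^{2^{1-j}}.
\]
Taking square roots and using $S\le(S^2)^{1/2}$ proves (\ref{chain}). Now let $X=W^{-1}$ and $L=\alpha(X^s-I)$. From (\ref{lmi1}) and (\ref{chain}),
\[
\delta_f(X)+XA+A^\T X\le2\alpha(X^{1+s}-X),
\]
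which is (\ref{XL}). From (\ref{lmi3}) and (\ref{chain}), $Z_m>0$ and $X^s\le Z_m^{-1}\le U+\theta I$. Hence $F_d(L)\le\alpha(d\theta+\tr U-d)\le\gamma$, and Proposition~\ref{vol:p} gives $\Lambda_d\le\gamma$.

Conversely, let $\eta=2\alpha s=2^{1-m/2}a$ and $W=W_\eta$. Define $Y_j$ and $Z_j$ by equality in (\ref{chain}), so that (\ref{lmi2}) holds. Inequality (\ref{lmi1}) follows from $s\log w\ge1-w^{-s}$ for $w>0$. Put
\[
S=W^{-s}=e^{L_\eta/\alpha},\quad\theta=\lambda_{\lceil d\rceil}(S),\quad U=(S-\theta I)^+.
\]
Then (\ref{lmi3}) holds, and the left side of (\ref{lmi4}) equals $F_d(\alpha(S-I))$. By Proposition~\ref{ex:p}, $\|L_\eta\|\le a\le\alpha$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\alpha(S-I)\le L_\eta+(a^2/\alpha)I.
\]
Thus (\ref{lmi4}) holds with $\gamma=\hat\gamma_m$. Finally, $\hat\gamma_m\to\Lambda_d$ by 2).
\end{IEEEproof}

\begin{secrem}
Under (\ref{decay}), parts 3) and 4) give
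\begin{equation}
\hat\gamma_m\le\gamma_0+2^{-m/2}a(d+2\log C).\label{rate}
\end{equation}
For $\gamma_0<0$, contraction is therefore certified as soon as
\[
m>2\log_2\frac{a(d+2\log C)}{|\gamma_0|}.
\]
System (\ref{lmi}) has $2m+1$ blocks of size $2n$, two of size $n$, and one scalar inequality, whatever $d$ is. The price is conditioning, since our bound on the condition number of $W_\eta$ is $e^{4a/\eta}$.\red
\end{secrem}

The next example relates $L_\eta$ to the nonlinear eigenvalues used in \cite{KO}.

\begin{secexa}\label{simple:ex}
Suppose that $A$ has nonlinear right eigenvectors $w_1,\dots,w_n$ with continuous eigenvalues $\beta_i$, that is, $Aw_i-\delta_f(w_i)=\beta_iw_i$. Suppose also that $E=[w_1\ \cdots\ w_n]$ satisfies $\|E\|,\|E^{-1}\|\le\kappa$ on $\Omega$. Let
\[
b_i(p):=\int_0^\infty\eta e^{-\eta\tau}\,{\rm Re}\,\beta_i(p_\tau)\,d\tau ,
\]
and let $H={\rm diag}\{e^{2b_i/\eta}\}$. We have $\Phi(\tau,p)w_i(p)=w_i(p_\tau)\exp\int_0^\tau\beta_i$. Apply (\ref{vec}) to the columns of $E$, and its counterpart for $W_\eta$ to the columns of $(E^*)^{-1}$. A positive definite matrix is at most $n$ times its diagonal part, so
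\[
E^*X_\eta E\le n\kappa^2H,\quad(E^*X_\eta E)^{-1}\le n\kappa^2H^{-1}.
\]
After sorting the $b_i(p)$ in decreasing order, the min-max principle gives
\[
|\lambda_i(L_\eta(p))-b_i(p)|\le\tfrac\eta2\log(n\kappa^4).
\]
Thus (\ref{lre}) recovers the averaged real parts of the nonlinear eigenvalues, although no eigenvector has to be found.\red
\end{secexa}

\section{Detailed Properties in Compact Case}
In this section, $f$ is time-invariant, $\Omega\subset\bR^n$ is compact and forward invariant, and all unknowns depend only on $x$. The construction in Proposition~\ref{ex:p} then produces a function of $x$ alone, so the preceding results apply. We write $\phi^\tau$ for the flow and $x_\tau=\phi^\tau(x)$.

Let $B(x)$ be a continuous input matrix. For a continuous gain $K(x)$, let $\Lambda_d(K)$ be defined as $\Lambda_d$, with $A+BK$ in place of $A$ along the trajectories of $f$. This is the linearization of $\dot x=f(x)+B(x)u$ about a free trajectory $x^\star$ under $u=K(x^\star)(x-x^\star)$. Let $\Gamma(\tau,x)$ be the reachability Gramian of $(A,B)$ on $[0,\tau]$ along the trajectory from $x$, and let $\Pi(\tau,x)$ be the orthogonal projector onto its kernel. The growth rate of uncontrollable volumes is
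\[
\Lambda_d^{\rm u}:=\inf_{\tau>0}\frac1\tau\sup_{x\in\Omega}\log\omega_d(\Pi(\tau,x)\Phi(\tau,x))\in[-\infty,\infty).
\]

\begin{secthm}\label{cpt:t}
Let $f$ be time-invariant, and let $\Omega$ be compact and forward invariant. In 1)--3), let $R=0$.
\begin{enumerate}
\item If $\gamma>\Lambda_d$ and $m$ is large, then (\ref{lmi}) has a polynomial solution for which all inequalities are strict on $\Omega$. Suppose in addition that $f$ is polynomial and $\Omega=\{x:g_1\ge0,\dots,g_l\ge0\}$ for polynomials $g_i$ with $g_1=c^2-|x|^2$. Then $\Lambda_d$ is the infimum, over $m$ and the degree, of the values of the finite semidefinite programs obtained by sum-of-squares relaxation of (\ref{lmi}).

\item For all $a,c_1,c_2>0$ and $q\ge1$, there are $m$ and $D$, \emph{independent of $n$ and $d$}, with the following property. Let $\Omega\subset[-1,1]^n$, and let $f$ be a polynomial of degree at most $q$ with $\max_i|f_i|\le a$ and $\|A\|\le a$ on the closed unit polydisc of $\bC^n$. If
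\begin{equation}
\omega_d(\Phi(\tau,x))\le e^{n(c_1-c_2\tau)},\quad\tau\ge0,\ x\in\Omega,\label{ext}
\end{equation}
then (\ref{lmi}) with $\gamma=-nc_2/2$ has a strict polynomial solution of degree at most $D$.

\item For every invariant probability measure and almost every $x$,
\[
\lim_{\eta\to0}L_\eta(x)=\lim_{\tau\to\infty}\frac1{2\tau}\log(\Phi^\T(\tau,x)\Phi(\tau,x)).
\]

\item Let $R=\rho BB^\T$, where the constant $\rho\ge0$ is an additional unknown, and let $F=F_d$. The infimum of $\gamma$ over all $\eta$ and all solutions of (\ref{cvx}) equals
\[
\inf_K\Lambda_d(K)=\Lambda_d^{\rm u}.
\]
The same holds for the infimum over all $m$ and all solutions of (\ref{lmi}). For any solution, $K=-(\rho/2)B^\T W^{-1}$ achieves $\Lambda_d(K)\le\gamma$.

\item For an integer $k$, $\Lambda_k^{\rm u}<0$ if and only if no trajectory in $\Omega$ carries a $C^1$ matrix $V(\tau)\in\bR^{n\times k}$ and a matrix $M(\tau)\in\bR^{k\times k}$ such that, for all $\tau\ge0$,
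\begin{equation}
\begin{gathered}
V^\T A+\dot V^\T=MV^\T,\quad V^\T B=0,\\
V^\T V=I,\quad\int_0^\tau\tr M(u)\,du\ge0.
\end{gathered}\label{pbh}
\end{equation}

\item Let $R=BB^\T$, and let $Q$ be continuous and positive definite. Then, the DRE (\ref{dre}) is solved by some metric if and only if (\ref{pbh}) has no solution for $k=1$.\red
\end{enumerate}
\end{secthm}

Part 2) shows that, under its hypotheses, the size of the compound does not reappear in the degree of $W$. The solution has $O(n^{D+2})$ coefficients, whereas a metric for the compound system has $\binom nk$ rows. The bounds on $f$ hold uniformly in $n$ for polynomial networks with bounded coefficients and bounded in- and out-degrees. Condition (\ref{ext}) forces $d\ge c_2n/a$, so it concerns orders proportional to $n$. The constant $D$ from the proof is very large. We do not bound the degrees of the sum-of-squares multipliers, and we do not claim a polynomial-time algorithm.

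For $k=1$, (\ref{pbh}) says that $V$ is a nonlinear left eigenvector along a trajectory, that it annihilates $B$, and that its eigenvalue has nonnegative averages. Thus, 5) and 6) are Popov--Belevitch--Hautus tests. They should be compared with the regularity test in \cite{KO}, which assumes simplicity. See \cite{JN} for related work on linear regulators over compact flows.

Part 4) concerns the variational system. To obtain a contracting nonlinear closed loop, one can add the two conditions used in \cite{KO} for $k=1$.

\begin{secexa}\label{fb:ex}
Let $B$ be constant, and let $W>0$ be of class $C^1$ and satisfy (\ref{cvx}) on a region, with $R=\rho BB^\T$, $F=F_d$, and $\gamma<0$. Suppose that $(\partial W_{ij}/\partial x)B=0$ and $B^\T W^{-1}=\partial\psi/\partial x$ for some $\psi$. Both conditions hold if $W$ is constant. The feedback $u=-\kappa\psi(x)$ leaves $\delta_f(W)$ unchanged and subtracts $2\kappa BB^\T$ from $AW+WA^\T$. For every $\kappa\ge\rho/2$, the closed loop thus satisfies (\ref{cvx}) with $R=0$. It is $d$-contracting on each of its compact forward invariant sets in that region.\red
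\end{secexa}

\begin{secexa}
Consider the Lorenz system, for which
\[
A=\begin{bmatrix}-10&10&0\\28-x_3&-1&-x_1\\x_2&x_1&-8/3\end{bmatrix},
\]
on a compact forward invariant set containing the origin. The three equalities in (\ref{pbh}) imply $\tr M=\tr(V^\T AV)$.

Let $B=[1\ 0\ 0]^\T$ and $k=1$. Then $V^\T B=0$ gives $M\le-1$. Hence the DRE has a positive definite solution for every continuous $Q>0$.

Let $B=[0\ 0\ 1]^\T$. The unstable left eigenvector at the origin satisfies (\ref{pbh}), so the DRE has no such solution. For $k=2$, the columns of $V$ must span the $(x_1,x_2)$-plane, which gives $\tr M=-11$. Hence the design LMIs with $d=2$ are feasible with $\gamma<0$ for some $m$, although the free system expands some areas at the origin.\red
\end{secexa}

We now prove the parts of Theorem~\ref{cpt:t} in order.

\subsection{Proof of 1)}
First, we construct a strict continuous solution. Fix $m\ge1$ and $\nu>0$, and let $s=2^{-m}$ and $\eta=2\alpha s$. For $\kappa_0,\kappa\in(0,1)$ and $1\le j\le m$, put
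\[
W=\kappa_0W_\eta,\quad Y_j=\kappa W^{1-2^{-j}},\quad Z_j=\kappa W^{2^{-j}}.
\]
Since $\kappa^2<\kappa$, (\ref{lmi2}) holds strictly. The difference of the two sides of (\ref{lmi1}) is at least
\[
\eta|\log\kappa_0|\,W-2\alpha(1-\kappa)W^{1-s}.
\]
For fixed $\kappa_0$, this is positive definite when $\kappa$ is close to $1$.

The spectrum of $S:=Z_m^{-1}$ lies in an interval determined by $w_\pm$, $\kappa_0$, $\kappa$, and $m$. Cover this interval by a grid $\theta_1,\dots,\theta_N$ of mesh $\epsilon$, and put
\[
U_i=(S-\theta_iI)^+,\quad y_i=(d\theta_i+\tr U_i)/n.
\]
The function minimized in (\ref{Fd}) is $n$-Lipschitz in $\theta$, so $\min_iy_i\le F_d(S)/n+\epsilon$. Let $\pi_i$ be the weights with sum $1$ that are proportional to $(\epsilon+\min_jy_j-y_i)^+$. They are continuous functions of $y_1,\dots,y_N$. Define
\[
\theta=\sum_i\pi_i\theta_i,\quad U=\sum_i\pi_iU_i+\epsilon I.
\]
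Then $U\ge\epsilon I$, $U+\theta I\ge S+\epsilon I$, and $d\theta+\tr U\le F_d(S)+3n\epsilon$. Also, $S\to W_\eta^{-s}$ as $\kappa_0,\kappa\to1$. We can therefore choose $\kappa_0$, $\kappa$, and $\epsilon$ so that (\ref{lmi1})--(\ref{lmi3}) are strict and
\begin{equation}
\alpha(d\theta+\tr U-d)\le\hat\gamma_m+n\nu.\label{slack}
\end{equation}
All the lower bounds just used are functions of $W_\eta$, whose spectrum lies in $[w_-,w_+]$. Hence these parameters, and a positive margin in (\ref{lmi1})--(\ref{lmi3}), can be chosen to depend only on $a$, $m$, and $\nu$.

Next, we approximate this solution by polynomials. For $Y_j$, $Z_j$, $U$, and $\theta$, uniform approximation suffices. For $W$, we must also approximate $\delta_f(W)$. Given a small $h>0$, take a symmetric polynomial matrix $P$ with $\|P-W_\eta\|\le h^2$ on $\Omega$. Then,
\begin{equation}
P_h:=\frac1h\int_0^hP\circ\phi^\tau\,d\tau,\quad
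\delta_f(P_h)=\frac{P\circ\phi^h-P}{h}\label{avg}
\end{equation}
converge uniformly on $\Omega$ to $W_\eta$ and $\delta_f(W_\eta)$ as $h\to0$. The function $P_h$ is $C^1$ near $\Omega$, so polynomials approximate it on $\Omega$ together with its first derivatives. Taking $m$ large and $\nu$ small, so that $\hat\gamma_m+n\nu<\gamma$, proves the first claim.

The sum-of-squares relaxation requires each matrix constrained in (\ref{lmi}) to have the form $\Sigma_0+\sum_ig_i\Sigma_i$, with sum-of-squares matrices $\Sigma_i$ of bounded degree. Any such solution has $W>0$ on $\Omega$ by (\ref{lmi2}) and (\ref{lmi3}), so $\gamma\ge\Lambda_d$ by Theorem~\ref{main:t}. Conversely, under the assumption on $g_1$, every symmetric polynomial matrix that is positive definite on $\Omega$ has this form for some degree \cite{SH}. This proves the second claim.\hfill\IEEEQED

\subsection{Proof of 2)}
Choose $m\ge1$ with $2^{-m/2}a(1+2c_1)\le c_2/4$. By (\ref{rate}), $\hat\gamma_m\le-3nc_2/4$. Take the strict solution constructed above with $\nu=c_2/8$. By (\ref{slack}), inequality (\ref{lmi4}) with $\gamma=-nc_2/2$, divided by $n$, holds with margin $c_2/8$. All margins are thus independent of the system. It remains to approximate the unknowns and $\delta_f(W)$, in norm, with a degree that is also independent of the system.

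Let ${\cal S}$ be the class of all $(n,d,f,\Omega)$ satisfying the hypotheses. For a polynomial matrix $P$, let $\|P\|_\bullet$ be its maximal norm on the unit polydisc. Consider a family of scalar or matrix functions on $\Omega$, with one function for each member of ${\cal S}$. We call it \emph{approximable} if, for every $\epsilon>0$, each function is within $\epsilon$ on $\Omega$ of a real polynomial whose degree and $\|\cdot\|_\bullet$-norm are bounded uniformly over ${\cal S}$.

The family $A$ and bounded constants such as $d/n$ are approximable. The property is preserved by sums, products, transposition, the normalized trace $n^{-1}\tr$, and limits that are uniform over $\Omega$ and ${\cal S}$. By the Weierstrass theorem, it is also preserved by applying a fixed continuous function to a symmetric matrix or to finitely many scalars.

We show that composition with the flow preserves it as well. Let $\deg P\le D_0$, where $D_0\ge1$. By the maximum principle, $\|P\|\le r^{D_0}\|P\|_\bullet$ on the polydisc of radius $r\ge1$. Cauchy's estimate on a disc of radius $1/D_0$ in the direction $f(z)/a$ gives $\|\delta_f(P)\|_\bullet\le eaD_0\|P\|_\bullet$. Since $\delta_f$ raises the degree by at most $q$,
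\[
\frac{h^j}{j!}\|\delta_f^j(P)\|_\bullet\le\|P\|_\bullet\prod_{i=0}^{j-1}\frac{eah(D_0+iq)}{i+1}.
\]
For $h\le1/(2eaq)$, the right side is summable in $j$. Taylor's theorem along the trajectories in $\Omega$ then gives
\begin{equation}
P\circ\phi^\tau=\sum_{j=0}^\infty\frac{\tau^j}{j!}\delta_f^j(P),\quad0\le\tau\le h,\label{lie}
\end{equation}
with a rate of convergence that depends only on $a$, $q$, $D_0$, and $\|P\|_\bullet$. Since $\Omega$ is forward invariant, composition with $\phi^\tau$ preserves approximability for small $\tau$, and by iteration for every fixed $\tau\ge0$.

By Proposition~\ref{ex:p} and its proof, $W_{\eta,T}\to W_\eta$ uniformly over ${\cal S}$. For fixed $T$, the explicit Euler approximations of $W_{\eta,T}$ also converge uniformly over ${\cal S}$. Indeed, $\|\delta_f(A)\|\le ea^2q$, and $W\log W$ is Lipschitz on $\{\frac12w_-I\le W\le2w_+I\}$ with a constant independent of $n$. The latter follows from operator monotonicity, which gives $\|\log W_1-\log W_2\|\le\|W_1-W_2\|/c$ for $W_1,W_2\ge cI$. Each Euler approximation is built from finitely many matrices $A\circ\phi^\tau$ by the operations above. Hence $W_\eta$ is approximable, and so are $Y_j$, $Z_j$, $U_i$, $y_i$, $\pi_i$, $\theta$, and $U$.

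Finally, $\delta_f(W_\eta)=\cG(W_\eta)$ is bounded and Lipschitz along trajectories, uniformly over ${\cal S}$. The errors in (\ref{avg}) are therefore $O(h)$ uniformly. Fix a small $h\le1/(2eaq)$, and choose $P$ in (\ref{avg}) with uniformly bounded degree and $\|\cdot\|_\bullet$-norm. By (\ref{lie}), the polynomials
\[
\sum_{j=0}^J\frac{h^j}{(j+1)!}\delta_f^j(P)
\]
and their images under $\delta_f$ converge to $P_h$ and $\delta_f(P_h)$ as $J\to\infty$, uniformly over ${\cal S}$. A fixed large $J$ gives the required approximation of $W_\eta$, and hence of $W=\kappa_0W_\eta$.\hfill\IEEEQED

\subsection{Proof of 3)}
By the multiplicative ergodic theorem \cite{Ruelle}, the limit $L_0$ on the right side exists for almost every $x$. Moreover, an eigenvector $v_i$ of $L_0$ with eigenvalue $\mu_i$ satisfies $\log|\Phi v_i|=\mu_i\tau+o(\tau)$. The same theorem for $\Phi^{-\T}$, whose limit matrix is $-L_0$, gives $\log|\Phi^{-\T}v_i|=-\mu_i\tau+o(\tau)$.

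Choose the $v_i$ orthonormal. As $\eta\to0$, Proposition~\ref{abel:p} yields
\[
v_i^\T X_\eta v_i\le e^{(2\mu_i+o(1))/\eta},\quad
v_i^\T W_\eta v_i\le e^{(-2\mu_i+o(1))/\eta}.
\]
As in Example~\ref{simple:ex}, bound each matrix by $n$ times its diagonal part in this basis. Taking logarithms gives $L_\eta\le L_0+o(1)I$ and $-L_\eta\le-L_0+o(1)I$.\hfill\IEEEQED

\subsection{Proof of 4)}
For $K=-(\rho/2)B^\T W^{-1}$, we have
\[
AW+WA^\T-\rho BB^\T=(A+BK)W+W(A+BK)^\T.
\]
Thus, a solution of (\ref{cvx}) or (\ref{lmi}) gives (\ref{XL}) for $A+BK$, with $L=(\eta/2)\log X$ or $L=\alpha(X^s-I)$ as in the proof of Theorem~\ref{main:t}. Hence $\Lambda_d(K)\le\gamma$.

For any gain $K$, let $\Phi_K$ be the transition matrix of $A+BK$. By variation of constants, the columns of $\Phi_K-\Phi$ lie in the range of $\Gamma$. Hence $\Pi\Phi_K=\Pi\Phi$, and $\Lambda_d(K)\ge\Lambda_d^{\rm u}$.

It remains to show that every $\gamma>\Lambda_d^{\rm u}$ is feasible. Choose $\gamma_0<\gamma$ and $T>0$ with $\omega_d(\Pi\Phi)<e^{\gamma_0T}$ at time $T$, for all $x$. The function $\omega_d((I+\kappa\Gamma)^{-1}\Phi)$ is continuous in $x$. As $\kappa\to\infty$, it decreases to $\omega_d(\Pi\Phi)$, because $(I+\kappa\Gamma)^{-2}$ decreases to $\Pi$. By compactness, it is below $e^{\gamma_0T}$ on all of $\Omega$ for some $\kappa$.

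Consider $\dot\xi=A\xi+Bu$ with the cost $\int_0^T|u|^2d\tau+\kappa|\xi(T)|^2$. The optimal control satisfies $\xi(T)=\Phi\xi(0)-\kappa\Gamma\xi(T)$, so its transition matrix is $(I+\kappa\Gamma)^{-1}\Phi$. It is a linear feedback whose gain has norm at most $\kappa e^{2aT}\sup\|B\|$. Along the trajectory from a given $x$, use this feedback on each interval $[jT,(j+1)T]$. We obtain a piecewise continuous gain $K(\tau)$ such that $\|A+BK\|\le a_1$ and $\omega_d(\Phi_K(\tau))\le Ce^{\gamma_0\tau}$. The constants $a_1$ and $C$ do not depend on $x$.

Along this trajectory, let $W_K$ be the solution from Proposition~\ref{ex:p} with $A+BK$ in place of $A$ and $R=0$. Put $L_K=-(\eta/2)\log W_K(0)$. By Propositions~\ref{ex:p} and~\ref{abel:p},
\[
\|L_K\|\le a_1,\quad F_d(L_K)\le\gamma_0+\eta\log C.
\]
For $\epsilon>0$, completing the square gives
\begin{align*}
BKW_K+W_KK^\T B^\T&\ge-\epsilon W_K-\epsilon^{-1}BKW_KK^\T B^\T\\
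&\ge-\epsilon W_K-\rho BB^\T,
\end{align*}
where $\rho$ depends on $\eta$ and $\epsilon$ but not on $x$. Consequently, $W_1=e^{-\epsilon/\eta}W_K$ satisfies $\dot W_1\ge\cG(W_1)$ for the original $A$ and $R=\rho BB^\T$.

Let $W_\eta$ be the solution from Proposition~\ref{ex:p} for this $R$. It is a metric on $\Omega$. Proposition~\ref{comp:p} on arbitrarily long intervals gives $W_\eta(x)\ge W_1(0)$, and so
\begin{equation}
-\tfrac\eta2\log W_\eta(x)\le L_K+\tfrac\epsilon2I.\label{dom}
\end{equation}
Since $x$ was arbitrary, $W_\eta$ solves (\ref{cvx}) whenever $\gamma_0+\eta\log C+d\epsilon/2\le\gamma$.

For (\ref{lmi}), take $\eta=2^{1-m/2}a$ and define the other unknowns from $W_\eta$ as in the proof of Theorem~\ref{main:t}. The function $\alpha(e^{y/\alpha}-1)$ is increasing in $y$. By (\ref{dom}), for $\alpha\ge a_1+\epsilon$, the left side of (\ref{lmi4}) is at most
\[
\gamma_0+\eta\log C+d\epsilon/2+d(a_1+\epsilon)^2/\alpha .
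\]
This is below $\gamma$ for small $\epsilon$ and large $m$.\hfill\IEEEQED

\subsection{Proofs of 5) and 6)}
\begin{IEEEproof}[Proof of 5)]
For $x\in\Omega$ and an $n\times k$ matrix $V_0$ with orthonormal columns, put
\[
\Psi(\tau)=\Phi^{-\T}(\tau,x)V_0,\quad g(\tau)=-\tfrac12\log\det(\Psi^\T\Psi).
\]
The first equation of (\ref{pbh}) with $V(0)=V_0$ is equivalent to $V=\Psi N^\T$, where $\dot N=MN$ and $N(0)=I$. The normalization $V^\T V=I$ is achieved by $N=(\Psi^\T\Psi)^{-1/2}$, and it always implies $\int_0^\tau\tr M=\log\det N=g(\tau)$. Thus, (\ref{pbh}) is solvable if and only if some pair $(x,V_0)$ has $\Psi^\T B=0$ and $g\ge0$ for all $\tau\ge0$.

The columns of $\Psi(\tau)$ lie in $\ker\Gamma(\tau,x)$ if and only if $\Psi^\T B=0$ on $[0,\tau]$. Hence $\omega_k(\Pi\Phi)=\omega_k(\Phi^\T\Pi)$ is the maximum of $e^{g(\tau)}$ over such $V_0$, and it is zero if there is none. A solution of (\ref{pbh}) therefore gives $\Lambda_k^{\rm u}\ge0$.

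Conversely, suppose that there is no solution. For each $(x,V_0)$, there is $\tau>0$ such that $g(\tau)<0$ or $\Psi^\T B\not\equiv0$ on $[0,\tau]$. Both conditions are open, and the set of pairs is compact. Hence $\tau$ can be taken from a finite set with maximum $\bar\tau$, and $g(\tau)<0$ can be replaced by $g(\tau)\le-c$ for a fixed $c>0$.

Let $\Psi^\T B=0$ on $[0,T]$. The function $g$ is additive when $\Psi$ is orthonormalized at intermediate times, and $|\dot g|\le ka$. We can therefore apply the alternative repeatedly until less than $\bar\tau$ remains. This gives
\[
g(T)\le-c(T/\bar\tau-1)+ka\bar\tau .
\]
The right side is negative for large $T$, so $\Lambda_k^{\rm u}<0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of 6)]
By 4) and 5), (\ref{pbh}) has no solution for $k=1$ if and only if $\Lambda_1(K)<0$ for some continuous $K$. If a metric $X$ solves (\ref{dre}), then $K=-B^\T X$ gives
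\[
\delta_f(X)+X(A+BK)+(A+BK)^\T X\le-Q,
\]
so $\Lambda_1(K)<0$ by Proposition~\ref{vol:p}.

Conversely, suppose that $\Lambda_1(K)<0$. We use the standard regulator construction \cite{Kalman}. Let $\xi_0^\T X_T(x)\xi_0$ be the minimum of $\int_0^T(\xi^\T Q\xi+|u|^2)d\tau$ subject to $\dot\xi=A\xi+Bu$ and $\xi(0)=\xi_0$, along the trajectory from $x$. The matrices $X_T$ are continuous in $x$, positive definite, and increasing in $T$. The gain $K$ bounds them by some $\bar cI$, so they have a limit $X$.

Let $Q\ge q_0I$ with $q_0>0$. The optimal trajectory for horizon $T$ reaches a point where $|\xi|^2\le\xi_0^\T X_T\xi_0/(q_0T)$. Switching to $K$ at that point shows
\[
X_T\le X\le\bigl(1+\bar c/(q_0T)\bigr)X_T .
\]
The convergence is thus uniform. Since $X_{T-\tau}(x_\tau)$ solves the Riccati equation in $\tau$, the limit $X$ is a metric that solves (\ref{dre}).
\end{IEEEproof}

\section{Conclusion}
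We introduced a logarithmic version of the DRE and used it to characterize volume contraction of every order by convex conditions, for systems whose Jacobian is bounded on a forward invariant set. The conditions require neither compound matrices nor nonlinear eigenvectors, and they lead to an exact hierarchy of LMIs of size at most $2n$. For time-invariant systems on compact sets, we obtained polynomial solutions, the optimal rate under feedback for the variational system, and an eigenvector test for the original DRE without simplicity. Open problems include bounding the degrees of the sum-of-squares multipliers, handling the conditioning of $W_\eta$ in computation, and removing the two additional conditions in Example~\ref{fb:ex} for $k>1$.

\end{document}
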